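# Nonparametric causally-interpretable meta-analysis using one-at-a-time subgroup life tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials report subgroups one covariate at a time. Estimators that transport these reports to a target population therefore model the conditional average treatment effect (CATE) and borrow the dependence among covariates from another source. We show that both steps can be avoided for a time-to-event outcome if each subgroup has a sufficiently fine life table, meaning its event and censoring counts in $L$ common time intervals. Consider one trial with $n$ participants and a fixed number $K$ of categorical covariates. Assume a transportable CATE, overlap, conditionally independent censoring, and Lipschitz densities for the observed times. An explicit polynomial in the reported counts then estimates the unreported life table of every joint subgroup. For a known target covariate distribution, the minimax error for the target average treatment effect has exact order $\min\{1,n^{-1/2}(1+n/L)^{(K-1)/2}\}$. This holds for $K\ge3$, and for $K=2$ when $n\le L^2$. For $K\ge3$, uniformly consistent estimation is thus possible exactly when $L/n^{(K-2)/(K-1)}\to\infty$. When $n/L$ has a finite limit and the densities are positive, we derive the semiparametric efficiency bound and an estimator that attains it. If $n/L\to0$, this is the bound for individual participant data.

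## 1 INTRODUCTION

Causally-interpretable meta-analysis asks what a treatment would do in a specified population. It learns the CATE function from randomized trials and averages it over the covariates of that population (Dahabreh et al., 2020, 2023). With individual participant data (IPD) and categorical covariates, no outcome model is needed, because the effect can be estimated within each joint subgroup. Published reports seem to rule this out. They describe patients with diabetes, and patients with a recent hospitalization, but not patients with both.

Shi et al. (2026) showed how to proceed from such one-at-a-time reports under two further assumptions. The first is a parametric CATE function. The second, moment invariance, says that a tilted reference distribution correctly supplies the covariate moments that a trial did not report. They note that the second assumption is difficult to check without IPD. They also allow reports at a fixed number of follow-up times. This raises the question of how far one-at-a-time reporting can go without either assumption, and whether additional follow-up times help.

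Here, we answer this question for subgroup life tables, the counts from which subgroup Kaplan–Meier curves are drawn. Each participant leaves all of his or her subgroups at the same moment. The small irregularities of different tables are therefore dependent, and this dependence records how the subgroups intersect. We use it to reconstruct the life tables of all joint subgroups (Proposition 1). Under smoothness of the observed time distributions and the usual causal assumptions, our two main results give the minimax rate for the target effect as a function of time resolution (Proposition 2) and the exact efficiency bound in the root-$n$ regime (Proposition 3). No model for the CATE, the hazards, or the dependence among covariates is used.

## 2 METHODS

### 2.1 Setup

We begin with one trial of $n$ independent and identically distributed participants. The covariate vector $X=(X_1,\ldots,X_K)$ lies in a fixed finite product set $\mathcal X$, where $K\ge2$ and each covariate has at least two levels. Let $A\in\{0,1\}$ be the treatment, $T(a)$ the potential event times, $T=T(A)$, and $T^c$ the censoring time. The exit time $U=\min(T,T^c)$ is scaled to lie in $[0,1]$, and $\Delta=I(T\le T^c)$. Write $Z=(A,\Delta)$ and $V=(U,Z)$.

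Fix a horizon $t\in(0,1)$ and let $Y(a)=I\{T(a)\le t\}$. The estimand is the average treatment effect (ATE) in a target population $S=0$,
$$\psi=\mathbb E[Y(1)-Y(0)\mid S=0].$$
We treat the target covariate distribution $q(x)$ as known. Let $R_a(u,x)=\Pr(U>u,A=a,X=x)$ in the trial. We use the following assumptions.

*A1. Transportability*: $g(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ is the same in the trial and the target whenever $q(x)>0$.

*A2. Overlap*: for a constant $\rho>0$, $R_a(t,x)\ge\rho$ for both arms whenever $q(x)>0$.

*A3. Randomization and censoring*: $A$ is independent of $(X,T(0),T(1))$, with known probabilities $e_a=\Pr(A=a)>0$. Given $(A,X)$, $T^c$ is independent of $T$.

*C1. Smooth exit times*: $(U,Z,X)$ has a density $f(u,z,x)$ that is Lipschitz in $u\in[0,1]$ with constant $C_0$.

Condition C1 requires censoring times to be spread out, as they are under staggered entry with a common closing date. Corollary 2 treats other designs. Under these assumptions, the usual hazard formula gives $\psi=\Psi(f)$, where
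$$\Psi(f)=\sum_{x:q(x)>0}q(x)\bigl[\exp\{-\Lambda_0(x)\}-\exp\{-\Lambda_1(x)\}\bigr],\qquad \Lambda_a(x)=\int_0^t\frac{f(u,a,1,x)}{R_a(u,x)}\,du .$$

Divide time into the intervals $I_j=((j-1)/L,\,j/L]$, $j=1,\ldots,L$. To avoid rounding, we take $L$ to be a multiple of $2K$. A *bin* $\beta=I_j\times\{z\}$ specifies an interval, an arm, and a type of exit. The aggregate data are the counts
$$D_\beta(k,l)=\#\{i:V_i\in\beta,\ X_{ik}=l\}$$
for every bin $\beta$, covariate $k$, and level $l$. No count involves two covariates. When times are recorded on the grid, for example in days, these counts are equivalent to the subgroup Kaplan–Meier curves together with their numbers at risk at each grid point.

Throughout, we write
$$m=n/L,\qquad r_{n,L}=n^{-1/2}(1+m)^{(K-1)/2}.$$

### 2.2 Identification

The population versions of the subgroup curves do not identify $\psi$. Appendix A.3 gives two laws with identical one-at-a-time curves and different target effects. The information we use lies in the joint sampling distribution of the tables.

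Group the intervals into *periods* $J_b$ of $K$ consecutive intervals, with right endpoints $u_b=bK/L$. A *block* is a set $\gamma=J_b\times\{z\}$, also written $(b,z)$. The unreported joint life table consists of the counts $N_\gamma(x)=\#\{i:V_i\in\gamma,\ X_i=x\}$. With $\omega=\exp(2\pi\sqrt{-1}/K)$, define
$$H_\gamma(k,l)=\sum_{j:I_j\subset J_b}\omega^jD_{I_j\times\{z\}}(k,l),\qquad \hat N_\gamma(x)=\operatorname{Re}\prod_{k=1}^KH_\gamma(k,x_k).\tag{1}$$
For two covariates, (1) takes the difference of two successive counts in each subgroup and multiplies the two differences.

To see why this works, give participant $i$ the phase $\zeta_i=\omega^j$ when $U_i\in I_j$. The product in (1) expands as
$$\sum_{i_1,\ldots,i_K}\ \prod_{k=1}^K\zeta_{i_k}\,I(V_{i_k}\in\gamma,\ X_{i_kk}=x_k).\tag{2}$$
Because $\zeta_i^K=1$, the terms with $i_1=\cdots=i_K$ add up to exactly $N_\gamma(x)$. Every other term contains powers $\zeta_i^d$ with $0<d<K$. These have mean close to zero, because an exit time is almost uniform within a short period. Roots of unity are used in a similar way in Good's (1975) formula for cumulants and in streaming algorithms (Kane et al., 2012).

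**Proposition 1 (Reconstruction of the joint life table).** *Assume C1 and $n\le L^2$. There is a constant $C$, depending only on $\mathcal X$ and $C_0$, such that for every $z$ and $x$,*
$$\mathbb E\max_b\left|\frac1n\sum_{b'\le b}\{\hat N_{b',z}(x)-N_{b',z}(x)\}\right|\le C\,L^{-1/2}(1+m)^{(K-2)/2}.$$

The comparison is with the trial's actual IPD table. Taking the last period and summing over $z$ reconstructs the trial's joint covariate distribution. When $m\to0$, the reconstruction error is of smaller order than the sampling error of the IPD.

### 2.3 Estimation

We insert the reconstructed counts into a Nelson–Aalen estimator. Define
$$\hat R_{a,b}(x)=\max\Bigl\{\frac1n\sum_{b'>b}\sum_{\delta=0}^1\hat N_{b',a,\delta}(x),\ \frac\rho2\Bigr\},\qquad \hat\Lambda_a(x)=\frac1n\sum_{b:u_b\le t}\frac{\hat N_{b,a,1}(x)}{\hat R_{a,b}(x)}.$$
Let $\hat\psi$ be the formula for $\Psi$ with $\Lambda_a(x)$ replaced by $\max\{\hat\Lambda_a(x),0\}$.

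**Proposition 2 (Minimax rate).** *Fix any target distribution $q$, any $C_0\ge1$, and $0<\rho<\min(e_0,e_1)(1-t)/(4|\mathcal X|)$. Let $\mathcal P$ be the class of laws satisfying A1–A3 and C1. Suppose that $K\ge3$, or that $K=2$ and $n\le L^2$. There are constants $c,C>0$, not depending on $n$ or $L$, such that*
$$c\min(1,r_{n,L})\le\inf_{\tilde\psi}\sup_{\mathcal P}\mathbb E|\tilde\psi-\psi|\le\sup_{\mathcal P}\mathbb E|\hat\psi-\psi|\le C\min(1,r_{n,L}),$$
*where the infimum is over all estimators based on the aggregate data. The lower bound holds for all $K\ge2$, $n$, and $L$. It remains true if the trial's joint covariate distribution, its censoring distribution, and its control-arm survival functions are known.*

The root-$n$ rate is therefore attainable exactly when $n/L$ is bounded. For $K\ge3$, uniform consistency is attainable exactly when
$$L/n^{(K-2)/(K-1)}\to\infty.$$
With three covariates, the threshold is $\sqrt n$ intervals.

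A participant who is alone in a bin can be matched across the tables, and such matching explains part of the result when $m$ is small. It does not explain the threshold. If $f$ is positive, the expected number of these participants is at most $n\exp(-cm)$. It tends to zero once $m/\log n\to\infty$, whereas $\hat\psi$ remains consistent for $K\ge3$ throughout the range $m=o(n^{1/(K-1)})$.

### 2.4 Efficient estimation

We now determine the exact cost of one-at-a-time reporting when $n/L\to\bar m\in[0,\infty)$. With IPD, the efficient influence function is $\varphi=\varphi_f$, where
$$\varphi_f(u,a,\delta,x)=(2a-1)\,q(x)\exp\{-\Lambda_a(x)\}\left\{\frac{\delta I(u\le t)}{R_a(u,x)}-\int_0^{\min(u,t)}\frac{f(s,a,1,x)}{R_a(s,x)^2}\,ds\right\}.$$
It satisfies $\mathbb E[\varphi\mid A,X]=0$, and the IPD efficiency bound is $\mathbb E\varphi^2$.

The information lost in one bin is described by a matrix. Let $p$ be a positive distribution on $\mathcal X$, and write $ph=\sum_xp(x)h(x)$ and $\langle h,h'\rangle_p=p(hh')$. Let $D$ be the one-way margins of $N$ independent draws $X^{(1)},\ldots,X^{(N)}$ from $p$, and set
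$$W_p(h;D)=\mathbb E_p\Bigl[\sum_{i=1}^Nh(X^{(i)})\Bigm|D\Bigr].$$
For $\mu\ge0$, define the self-adjoint operator $\mathcal I_{p,\mu}$ by
$$\langle h,\mathcal I_{p,\mu}h\rangle_p=(ph)^2+\mathbb E\bigl[W_p(h-ph;D)^2/N\bigr],\qquad N-1\sim\mathrm{Poisson}(\mu).\tag{3}$$
This operator fixes constant functions. The event $N=1$ and Jensen's inequality give, respectively, the two bounds
$$\exp(-\mu)\langle h,h\rangle_p\le\langle h,\mathcal I_{p,\mu}h\rangle_p\le\langle h,h\rangle_p.\tag{4}$$

Let $f(v)=\sum_xf(v,x)$ and $p_v(x)=f(v,x)/f(v)$. The limiting mean count in a bin at $v$ is $\mu(v)=\bar mf(v)$. Write $\mathcal I_v=\mathcal I_{p_v,\mu(v)}$ and $\phi_v=\phi(v,\cdot)$, and define
$$\mathcal V(\phi)=\int\langle\phi_v,\mathcal I_v^{-1}\phi_v\rangle_{p_v}f(v)\,dv,\qquad \sigma^2(\bar m)=\min_{\kappa\in\mathbb R^{\mathcal X}}\mathcal V\{\varphi-(a-e_1)\kappa(x)\}.\tag{5}$$
Integrals include sums over discrete arguments. Let $\varphi^*=\varphi-(a-e_1)\kappa^*(x)$ attain the minimum, and put $h_v^*=\mathcal I_v^{-1}\varphi_v^*$. The minimization exploits the fact that both arms have the same covariate distribution.

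Our estimator is a one-step correction with sample splitting (Schick, 1986). Participants cannot be separated in aggregate data, so we split time.

1. Assign period $b$ to fold $b\bmod3$. Also partition the periods into windows of between $w$ and $2w$ consecutive periods, where $w=\lceil Ln^{-1/3}\rceil$.
2. For fold $j$, form a pilot density $\hat f$ from fold $j+1\pmod 3$. On each window, $\hat f(u,z,x)$ is the average of $\hat N_{b,z}(x)/(Km)$ over that pilot fold's periods in the window. Compute $\hat p$, $\hat\varphi^*$, $\hat h$, and $\hat\sigma_j^2$ from the definitions above, using $(\hat f,m)$ in place of $(f,\bar m)$.
3. With $v_\beta$ the right endpoint of bin $\beta$, set
$$\hat\psi_j=\Psi(\hat f)+\frac3n\sum_{\beta\text{ in fold }j}W_{\hat p_{v_\beta}}(\hat h_{v_\beta};D_\beta).$$

Let $\hat\psi_{\rm eff}$ and $\hat\sigma^2$ be the averages over the three folds. They may be defined arbitrarily when a pilot is not positive.

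**Proposition 3 (Efficiency bound and its attainment).** *Assume A1–A3 and C1, with $f$ fixed and positive on $[0,1]\times\{0,1\}^2\times\mathcal X$. Let $n\to\infty$ and $n/L\to\bar m\in[0,\infty)$.*

*(i) For every regular estimator $\tilde\psi$ based on the aggregate data, the limit law of $\sqrt n(\tilde\psi-\psi)$ is the convolution of $N\{0,\sigma^2(\bar m)\}$ with another law.*

*(ii) The estimator $\hat\psi_{\rm eff}$ is regular, $\sqrt n(\hat\psi_{\rm eff}-\psi)\xrightarrow{d}N\{0,\sigma^2(\bar m)\}$, and $\hat\sigma^2\to_p\sigma^2(\bar m)$.*

*(iii) The bound satisfies*
$$\mathbb E\varphi^2\le\sigma^2(\bar m)\le\mathbb E[\exp\{\mu(V)\}\varphi^2].$$
*It equals $\mathbb E\varphi^2$ if and only if $\bar m=0$ or $\varphi_v$ is additive in the covariates for almost every $v$.*

Regularity refers to the paths $f(1+h/\sqrt n)$, with $h$ Lipschitz in $u$, that preserve total mass and randomization. By (ii), $\hat\psi_{\rm eff}\pm1.96\,\hat\sigma/\sqrt n$ is an asymptotic 95% confidence interval. It needs no reported covariances between subgroups.

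### 2.5 Coarser reports and multiple trials

The dependence of $r_{n,L}$ on $K$ comes from allowing interactions of every order. An analyst who accepts an additive CATE can still dispense with moment invariance, at a rate whose exponent does not involve $K$.

**Corollary 1 (Additive CATE without a reference distribution).** *Assume A1, C1, and $n\le L^2$, with a fixed law and $n\to\infty$. Let $g(x)=d(x)^\top\theta$, where $d$ contains an intercept and indicators of single covariate levels. Suppose the one-at-a-time subgroup effects are reported with error $O_p(n^{-1/2})$. Suppose also that the subgroups have positive probability and that the matrix $B$ with rows $\mathbb E[d(X)^\top\mid X_k=l]$ has full column rank. Then $B$, $\theta$, and $\psi$ can be estimated from the aggregate data with error $O_p(n^{-1/2}+L^{-1/2})$.*

For this CATE model, moment invariance states that the tilted reference distribution reproduces $B$. The corollary makes that statement checkable.

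Many figures show events but not censoring times, and in some trials all survivors leave at the same follow-up time. Event counts alone still determine conditional risk ratios. Transport of these ratios is studied by Robertson et al. (2026).

**Corollary 2 (Event counts only).** *Assume A3, and require C1 only for $\Delta=1$ on $[0,t]$. Suppose $T^c$ is independent of $(X,T)$ given $A$, and that $G_a(u)=\Pr(T^c\ge u\mid A=a)$ is positive at $t$. Let the law be fixed, $n\le L^2$, and $r_{n,L}\to0$. Let $\hat G_a$ be nonincreasing with $\sup_{u\le t}|\hat G_a-G_a|=O_p(r_{n,L})$. Then*
$$\hat\nu_a(x)=\frac1{ne_a}\sum_{b:u_b\le t}\frac{\hat N_{b,a,1}(x)}{\hat G_a(u_b)}$$
*estimates $\nu_a(x)=\Pr\{X=x,T(a)\le t\}$ with error $O_p(r_{n,L})$. Suppose further that $\nu_0(x)>0$ on the target support, that the conditional risk ratio is transportable, and that the target control risks $y_0(x)$ are known. Then $\sum_xq(x)y_0(x)\{\hat\nu_1(x)/\hat\nu_0(x)-1\}$ estimates $\psi$ at the same rate.*

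Under complete follow-up to $t$, one takes $\hat G_a\equiv1$. The reconstruction also tolerates errors in reading the counts.

**Corollary 3 (Reading errors).** *Let $L\le n\le L^2$. Suppose each count is observed with an additive centered error of variance at most $C_1m$. Suppose the errors are independent of the trial data, and that error vectors belonging to different pairs of covariate and block are mutually independent. Then Proposition 1 and the upper bound of Proposition 2 still hold, with constants that also depend on $C_1$.*

The upper bound in Proposition 2 is proved separately for each $x$. With a fixed number of trials satisfying its conditions, A2 therefore needs to hold in only one trial for each $x$ in the target support. Using that trial's estimate of $g(x)$ gives error $O(\sum_sr_{n_s,L_s})$. Estimating $q$ from $n_0$ target observations adds $O(n_0^{-1/2})$. An indirect comparison through a common control is the difference of two such estimates.

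## 3 NUMERICAL ILLUSTRATION

The operator (3) is diagonal when the covariates are independent under $p$. Let $h$ be a product of $d\ge1$ standardized functions of distinct covariates. By exchangeability, $W_p(h;D)$ is $N$ times the product of their $d$ sample means, so its second moment given $N$ is $N^{2-d}$. Distinct elements of an orthonormal product basis remain orthogonal. An interaction of order $d$ therefore has eigenvalue $\mathbb E[N^{1-d}]$, and its contribution to $\mathcal V(\varphi)$ is inflated by the reciprocal. Table 1 evaluates these factors.

**Table 1.** Asymptotic variance inflation relative to IPD. The last column is the bound from (4), which holds for any dependence and any order.

| Mean count per bin, $\mu$ | Main effect | Two-way | Three-way | General bound |
|---|---|---|---|---|
| 0.25 | 1 | 1.13 | 1.20 | 1.28 |
| 0.5 | 1 | 1.27 | 1.45 | 1.65 |
| 1 | 1 | 1.58 | 2.06 | 2.72 |
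| 2 | 1 | 2.31 | 4.01 | 7.39 |
| 5 | 1 | 5.03 | 19.5 | 148 |

For example, suppose each arm has 500 events and 500 censorings spread evenly over 1000 days. Daily tables give $\mu=0.5$. The asymptotic standard error of $\hat\psi_{\rm eff}$ is then at most $\exp(0.25)\approx1.28$ times that of an efficient IPD analysis, for any fixed number of covariates.

## 4 DISCUSSION

For time-to-event outcomes, one-at-a-time reporting does not in itself prevent nonparametric transport. Under our assumptions, the deciding quantity is the time resolution of the reports. Proposition 2 gives the resolution needed for consistency and for the root-$n$ rate, and Proposition 3 gives the resolution at which no efficiency is lost.

Earlier approaches handle the unreported joint distribution by assumption or by bounds. Shi et al. (2026) use exponential tilting, and multilevel network meta-regression typically imports correlations from studies with IPD (Phillippo et al., 2020). Li et al. (2023) bound personalized responses from one-at-a-time subgroup means. Luo and Gamalo (2026) bound effects in a population known only through summaries. These methods need less detailed reports than ours.

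Work on Kaplan–Meier reconstruction recovers the outcome data behind a curve, increasingly from vector graphics (Guyot et al., 2012; Liu et al., 2014; Tai et al., 2026). Zhao et al. (2022) match times between an overall curve and a subgroup curve to recover the complementary subgroup. The information that random margins carry about association was studied by Plackett (1977), and Shang et al. (2025) estimate a correlation from the summaries of repeated studies. Our second-moment calculation is related to those for broken samples (Bai and Hsing, 2005). Our likelihood expansion is an instance of the preservation of local asymptotic normality under information loss (Le Cam and Yang, 1988). What we add is the recovery of all joint subgroups from one trial's tables, with the minimax rate and efficiency bound for transport.

The main limitation is the data requirement. The tables must describe the same participants, endpoint, data cut, and time grid, and many publications provide no subgroup curves. Corollary 3 does not cover misaligned time axes. Condition C1 can be a poor approximation when exits cluster at scheduled visits. The covariates are categorical and fixed in number, and A1 must hold for the reported categories. We have not evaluated finite-sample performance in simulations or on trial data. Finally, a participant who is alone in a bin has a disclosed covariate profile, so fine subgroup tables should not be presumed anonymous.

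## APPENDIX A: METHODS

The positive constants $c$ and $C$ may change between lines and never depend on $n$ or $L$. In A.1–A.3 they are uniform over the stated class of laws. We write $N_\beta$ and $N_\gamma$ for the total counts in a bin and a block, and $\beta(v)$ for the bin containing $v$.

### A.1 Proof of the reconstruction bound

Let $\mathcal G$ be the $\sigma$-field generated by each participant's covariates and block.

**Lemma 1 (Error within a block).** *Assume C1 and $n\le L^2$. Then $\hat N_\gamma-N_\gamma=\eta_\gamma+\xi_\gamma$ as functions of $x$, where $\eta_\gamma$ is $\mathcal G$-measurable and the $\xi_\gamma$ are independent and centered given $\mathcal G$. Moreover,*
$$\mathbb E\eta_\gamma(x)^2\le C(n/L^2)^2,\qquad \mathbb E\xi_\gamma(x)^2\le Cm^2(1+m)^{K-2}.$$

*Proof.* Set $\eta_\gamma(x)=\mathbb E[\hat N_\gamma(x)\mid\mathcal G]-N_\gamma(x)$ and $\xi_\gamma(x)=\hat N_\gamma(x)-\mathbb E[\hat N_\gamma(x)\mid\mathcal G]$. Given $\mathcal G$, the phases are independent and different blocks involve different participants. This proves the independence claim.

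Fix $\gamma=(b,z)$, and let $\zeta(u)=\omega^j$ on $I_j$. For $0<d<K$ we have $\int_{J_b}\zeta(u)^d\,du=0$, so C1 gives
$$\Bigl|\int_{J_b}\zeta(u)^df(u,z,x)\,du\Bigr|\le C_0(K/L)^2.$$
Define $\alpha_i=I(V_i\in\gamma)\max_{0<d<K}|\mathbb E[\zeta_i^d\mid\mathcal G]|$. These variables are independent and identically distributed in $[0,1]$. The last display implies
$$\lambda:=n\mathbb E\alpha_1\le Cn/L^2\le C.$$

Consider a term of (2) whose indices are not all equal, and let $F$ be its set of indices. Then $2\le|F|\le K$, and each index occurs fewer than $K$ times. The conditional mean of the term has modulus at most $\prod_{i\in F}\alpha_i$. Hence
$$|\eta_\gamma(x)|\le K^K\sum_{2\le|F|\le K}\ \prod_{i\in F}\alpha_i.$$
Square this inequality, use $\alpha_i^2\le\alpha_i$, and group pairs of sets by their union. This yields $\mathbb E\eta_\gamma(x)^2\le C\sum_{d=2}^{2K}\lambda^d\le C\lambda^2$.

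If $N_\gamma\le1$, the reconstruction is exact and $\xi_\gamma=0$. In general, given $\mathcal G$, $H_\gamma(k,l)$ is a sum of at most $N_\gamma$ independent variables of modulus one. Its conditional mean has modulus at most $\sum_i\alpha_i$. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\bigl[|H_\gamma(k,l)|^{2K}\mid\mathcal G\bigr]\le C\Bigl\{N_\gamma^K+\Bigl(\sum_i\alpha_i\Bigr)^{2K}\Bigr\}.\tag{6}$$
By Hölder's inequality, the right side also bounds $\mathbb E[\xi_\gamma(x)^2\mid\mathcal G]$.

Condition C1 implies $f\le1+C_0$, so $N_\gamma$ is binomial with mean at most $Cm$. Expanding in factorial moments,
$$\mathbb E[N_\gamma^KI(N_\gamma\ge2)]\le2\,\mathbb E[N_\gamma^K-N_\gamma]\le C\sum_{d=2}^Km^d.$$
Finally, $\mathbb E(\sum_i\alpha_i)^{2K}\le C\sum_{d=1}^{2K}\lambda^d\le Cn/L^2\le Cm^2$. ∎

*Proof of Proposition 1.* There are $L/K$ periods. By Lemma 1, the $\eta$ terms contribute at most $C/L$. By Doob's inequality given $\mathcal G$, the $\xi$ terms contribute at most
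$$Cn^{-1}\{Lm^2(1+m)^{K-2}\}^{1/2}=CL^{-1/2}(1+m)^{(K-2)/2}.\qquad∎$$

### A.2 Proof of the minimax upper bound

We have $r_{n,L}^2=(1+m)^{K-2}(n^{-1}+L^{-1})$. Thus $n^{-1/2}$, $L^{-1}$, and the bound of Proposition 1 are all $O(r_{n,L})$. Always $|\hat\psi-\psi|\le2$. If $K\ge3$ and $n>L^2$, then $r_{n,L}>1$ and nothing more is needed. So assume $n\le L^2$.

Fix $a$ and $x$ with $q(x)>0$, and suppress them. Let $N_b,\eta_b,\xi_b$ refer to the cell $x$ of the event block $(b,a,1)$. With sums over $u_b\le t$,
$$\hat\Lambda=\frac1n\sum_b\frac{N_b}{R(u_b)}+\frac1n\sum_bN_b\Bigl\{\frac1{\hat R_b}-\frac1{R(u_b)}\Bigr\}+\frac1n\sum_b\frac{\eta_b}{\hat R_b}+\frac1n\sum_b\frac{\xi_b}{\hat R_b}.$$

The first term is an average of independent variables bounded by $1/\rho$. Its mean is $\Lambda+O(1/L)$, because $f$ is bounded and $R$ is Lipschitz.

The second term is at most $2\rho^{-2}\max_b|\hat R_b-R(u_b)|$ in absolute value, since $N_b\ge0$ and $\sum_bN_b\le n$. Truncation at $\rho/2$ can only reduce this distance. Proposition 1 and the Dvoretzky–Kiefer–Wolfowitz inequality bound its expectation by $Cr_{n,L}$.

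The third term has expected absolute value at most $C/L$ by Lemma 1.

For the fourth term, given $\mathcal G$, the denominator $\hat R_b$ depends only on errors from later periods. The summands are therefore martingale differences as $b$ decreases. The second moment of the term is at most $4(n\rho)^{-2}\sum_b\mathbb E\xi_b^2\le Cr_{n,L}^2$.

Thus $\mathbb E|\hat\Lambda-\Lambda|\le Cr_{n,L}$. The map $y\mapsto\exp\{-\max(y,0)\}$ is 1-Lipschitz, which completes the proof. ∎

### A.3 Proof of the minimax lower bound

**Two laws.** Label one level of each covariate as 1. Let $p=\bigotimes_kp_k$ be a positive product distribution, put $s_k=p_k(1)$, and define
$$\chi_k(x_k)=\frac{I(x_k=1)-s_k}{\sqrt{s_k(1-s_k)}},\qquad \chi(x)=\prod_{k=1}^K\chi_k(x_k).$$
The polynomial $\sum_xq(x)\prod_k\{I(x_k=1)-s_k\}$ contains the monomial $\pm s_1\cdots s_K$, so it is nonzero on a dense set. We can therefore fix $p$ close to uniform such that $q\chi\ne0$ and $e_ap(x)(1-t)/4\ge\rho$ for all $a,x$.

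Let $0\le\epsilon\le1/(2\|\chi\|_\infty)$, which implies $\epsilon\le1/2$. Under $P_\epsilon$, draw $X$ from $p$, randomize $A$, and draw $T^c$ independently and uniformly on $[0,1]$. Given $X=x$, let $T(a)$ have density
$$\tfrac12\{1+\epsilon a\chi(x)(t-u)_+\},\qquad 0\le u\le1,$$
with its remaining mass beyond 1. Use the same conditional laws in the target.

The observed event and censoring densities are 1-Lipschitz, and $R_a(t,x)\ge e_ap(x)(1-t)/4$. Hence $P_\epsilon\in\mathcal P$. Its target effect is $\psi_\epsilon=\epsilon t^2(q\chi)/4$. Its observed density is $f_\epsilon=f_0\{1+\epsilon\vartheta(v)\chi(x)\}$, where
$$\vartheta(u,a,1)=a(t-u)_+,\qquad \vartheta(u,a,0)=-\frac a{2-u}\int_0^u(t-s)_+\,ds.$$
Thus $|\vartheta|\le1$. Under $P_0$, $X$ is independent of $V$. Averaging $\chi$ over any one coordinate gives zero, so the law of each $(V,X_k)$ does not depend on $\epsilon$. Neither do the covariate distribution, the censoring distribution, or the control arm.

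**Information in a bin.** The bin totals have the same law under $P_0$ and $P_\epsilon$. Given the totals, the bins are independent. The covariates in bin $\beta$ are independent draws from $p(1+\epsilon_\beta\chi)$, with $|\epsilon_\beta|\le\epsilon$.

Consider a bin with $N\ge1$ participants. Under $P_0$ and given its margins, the $K$ covariate columns are independent, and each is exchangeable. For a set $F$ of $d$ participants,
$$\mathbb E_0\Bigl[\prod_{i\in F}\chi_k(X_{ik})\Bigm|D_\beta\Bigr]=\Xi_{k,d}:=\binom Nd^{-1}\sum_{|F'|=d}\ \prod_{i\in F'}\chi_k(X_{ik}).$$
Orthonormality of the products gives $\mathbb E_0[\Xi_{k,d}\Xi_{k,d'}]=I(d=d')\binom Nd^{-1}$. The likelihood ratio of the margins is
$$\mathbb E_0\Bigl[\prod_{i=1}^N\{1+\epsilon_\beta\chi(X_i)\}\Bigm|D_\beta\Bigr]=\sum_{d=0}^N\epsilon_\beta^d\binom Nd\prod_{k=1}^K\Xi_{k,d}.$$
The chi-squared divergence in the bin is therefore
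$$\sum_{d=1}^N\epsilon_\beta^{2d}\binom Nd^{2-K}\le C\epsilon^2N^{2-K}.\tag{7}$$
For $d<N$, the inequality uses $\binom Nd\ge N$. For $d=N$, it uses $\epsilon^{2N}\le\epsilon^24^{1-N}$.

**Summing over bins.** Only censoring bins and event bins that meet $[0,t)$ can have $\epsilon_\beta\ne0$. Each of these has probability at least $c/L$. For $B\sim\mathrm{Binomial}(n-1,s)$ and an integer $d\ge1$,
$$\mathbb E(1+B)^{-d}\le d!\,\mathbb E\{(B+1)\cdots(B+d)\}^{-1}\le d!\,(ns)^{-d}.$$
Kullback–Leibler divergence is additive across bins given the totals, and is bounded by chi-squared divergence. By (7), the divergence between the two laws of the aggregate data is at most
$$C\epsilon^2n\,\mathbb E\bigl[I(\epsilon_{\beta(V_1)}\ne0)\,N_{\beta(V_1)}^{1-K}\bigr]\le C\epsilon^2n\min(1,m^{1-K})\le C\epsilon^2/r_{n,L}^2.$$

Take $\epsilon=c\min(1,r_{n,L})$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$. The two risks of any estimator then sum to at least $|\psi_\epsilon-\psi_0|/2$. Together with A.2, this proves Proposition 2. ∎

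### A.4 Likelihood of the aggregate data

**Lemma 2 (Correction within a bin).** *Let $p,p'$ be bounded away from zero and let $\mu,\mu'$ be bounded. The following hold uniformly.*

*(i) $|W_p(h;D)|\le N\|h\|_\infty$, and $|W_p(h;D)-W_{p'}(h;D)|\le CN^2\|h\|_\infty|p-p'|$.*

*(ii) $\mathcal I_{p,\mu}$ is Lipschitz in $\mu$. Its inverse is bounded and uniformly continuous in $(p,\mu)$.*

*(iii) Let $D$ be the margins of a $\mathrm{Poisson}(\mu)$ number of draws from $p$, and let $h'=\mathcal I_{p',\mu'}^{-1}\phi$. Then*
$$|\mathbb EW_{p'}(h';D)-\mu\,p\phi|\le C\mu\|\phi\|_\infty\bigl(|p-p'|^2+|\mu-\mu'|^2\bigr).$$

*Proof.* (i) The first bound is immediate. The derivative of $W_p$ in $\log p(x)$ is the conditional covariance of $\sum_ih(X^{(i)})$ with the count in cell $x$. This gives the second bound.

(ii) Given $N$, the expectation in (3) is continuous in $p$ and at most $\langle h,h\rangle_p$. Two Poisson laws differ in total variation by at most $|\mu-\mu'|$. These facts and (4) prove the claim.

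(iii) The operator is self-adjoint and fixes constants, so $p'h'=p'\phi$. Write $W_{p'}(h';D)=Np'\phi+W^0$, where $W^0=W_{p'}(h'-p'h';D)$. Put $d=p/p'-1$, so that $p'd=0$.

For fixed $N$, consider the mean of $W^0$ under draws from $p'+s(p-p')$, for $0\le s\le1$. At $s=0$ its value is zero and its derivative is $\mathbb E_{p'}[W^0W_{p'}(d;D)\mid N]$. Its second derivative is bounded by $CN^3\|\phi\|_\infty|p-p'|^2$.

For Poisson $N$ and $F(0)=0$, we have $\mathbb EF(N)=\mu\,\mathbb E[F(N+1)/(N+1)]$. Averaging the Taylor expansion over $N$ therefore gives
$$\mathbb EW^0=\mu\langle h',\mathcal I_{p',\mu}d\rangle_{p'}+O(\mu\|\phi\|_\infty|p-p'|^2).$$
By (ii), replacing $\mathcal I_{p',\mu}$ with $\mathcal I_{p',\mu'}$ costs $O(\mu\|\phi\|_\infty|\mu-\mu'|\,|p-p'|)$. The inner product then equals $\langle\phi,d\rangle_{p'}=p\phi-p'\phi$. Adding $\mathbb E[N]\,p'\phi$ proves (iii). ∎

Now assume the conditions of Proposition 3. Define
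$$p_\beta(x)=\Pr(X=x\mid V\in\beta),\qquad h_\beta(x)=\mathbb E[h(V,X)\mid V\in\beta,X=x],$$
$$\mathbb W_n(h)=n^{-1/2}\sum_\beta W_{p_\beta}(h_\beta;D_\beta),\qquad \langle h,h'\rangle_*=\mathbb E\langle h_V,\mathcal I_Vh'_V\rangle_{p_V}.$$
By (4), the norm $\|\cdot\|_*$ is equivalent to the $L^2(f)$ norm.

**Lemma 3 (Local asymptotic normality).** *Let $h$ be bounded and almost everywhere continuous, with $\mathbb Eh=0$. Then $\mathbb W_n(h)\xrightarrow{d}N(0,\|h\|_*^2)$, jointly for finitely many such functions, with covariance $\langle\cdot,\cdot\rangle_*$. The aggregate-data log likelihood ratio of $f(1+h/\sqrt n)$ to $f$ is $\mathbb W_n(h)-\|h\|_*^2/2+o_p(1)$.*

*Proof.* We first prove a law of large numbers. Suppose $|F_\beta(N)|\le CN^d$ for some $d\ge1$, and $F_{\beta(v)}(N)\to F(v,N)$ for each $N$ and almost every $v$. Then
$$\frac1n\sum_\beta F_\beta(N_\beta)\to_p\mathbb E\frac{F(V,N)}N,\qquad N-1\mid V\sim\mathrm{Poisson}\{\mu(V)\}.\tag{8}$$
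Indeed, the mean of the left side is the mean of $F_\beta(N_\beta)/N_\beta$ at $\beta=\beta(V_1)$. Given $V_1$, the number of other participants in that bin is binomial. It has bounded moments of every order and converges to the stated Poisson law, so the means converge. Replacing one participant changes at most two terms of the sum, by amounts with bounded second moments. The Efron–Stein inequality shows that the left side has variance $O(1/n)$, proving (8).

Write $W_\beta=W_{p_\beta}(h_\beta;D_\beta)=N_\beta\bar h_\beta+W_\beta^0$, where $\bar h_\beta=p_\beta h_\beta$. The sum
$$n^{-1/2}\sum_\beta N_\beta\bar h_\beta=n^{-1/2}\sum_i\bar h_{\beta(V_i)}$$
is centered and asymptotically normal with variance $\mathbb E(p_Vh_V)^2$. Given the totals, the $W_\beta^0$ are independent and centered. By (8) and (3), the conditional variance of $n^{-1/2}\sum_\beta W_\beta^0$ converges to $\|h\|_*^2-\mathbb E(p_Vh_V)^2$. Also $n^{-3/2}\sum_\beta N_\beta^3\to_p0$. The conditional Lyapunov theorem gives a normal limit independent of the first. Joint convergence follows from linearity in $h$.

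Conditioning the IPD likelihood ratio on the reports gives
$$\prod_\beta\mathbb E_{p_\beta}\Bigl[\prod_{i:V_i\in\beta}\{1+n^{-1/2}h_\beta(X_i)\}\Bigm|D_\beta\Bigr].$$
Let $Q_\beta$ be the conditional mean of $\sum_{i<i'}h_\beta(X_i)h_\beta(X_{i'})$ within the bin, given $D_\beta$. Since $\sum_\beta N_\beta^5=O_p(n)$, we have $\max_\beta N_\beta=o_p(\sqrt n)$. The logarithm is thus
$$\mathbb W_n(h)+\frac1n\sum_\beta\bigl(Q_\beta-\tfrac12W_\beta^2\bigr)+O_p\Bigl(n^{-3/2}\sum_\beta N_\beta^3\Bigr).$$
Given the totals, the middle term has variance at most $Cn^{-2}\sum_\beta N_\beta^4=o_p(1)$. Its conditional mean is
$$-\frac1{2n}\sum_\beta\bigl\{N_\beta\bar h_\beta^2+\mathbb E[(W_\beta^0)^2\mid N_\beta]\bigr\},$$
which converges to $-\|h\|_*^2/2$ by (8). ∎

### A.5 Proof of efficiency

**Expansion of the functional.** The formulas for $\Psi$ and $\varphi$ apply to any positive function $f'$, with $R_a$ defined by integrating $f'$. Differentiation shows that $\varphi_{f'}$ is the gradient of $\Psi$, and $\int\varphi_{f'}f'=0$.

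The second derivative of $\Lambda_a(x)$ in a direction $\dot f$ is $\int_0^t(-2\dot f_1\dot R/R^2+2f_1\dot R^2/R^3)\,du$, where the subscript 1 selects the event density. Since $\|\dot R\|_\infty\le\|\dot f\|_1$, functions $f',f''$ bounded above and away from zero satisfy
$$\Bigl|\Psi(f'')-\Psi(f')-\int\varphi_{f'}f''\Bigr|\le C\|f'-f''\|_2^2,\qquad \|\varphi_{f'}-\varphi_{f''}\|_\infty\le C\|f'-f''\|_2.\tag{9}$$
Over such functions, $\varphi_{f'}$ is uniformly bounded and uniformly Lipschitz on each side of $t$.

**The bound.** Let $\mathcal H$ be the space of functions that are Lipschitz in $u$ and orthogonal in $L^2(f)$ to $1$ and to every $(a-e_1)\kappa(x)$. These are the paths specified after Proposition 3. The finitely many constraint functions are themselves Lipschitz. The closure of $\mathcal H$ is therefore their full orthogonal complement.

The quadratic problem (5) is strictly convex. Its first-order condition is $\mathbb E[h^*(A-e_1)\kappa(X)]=0$ for all $\kappa$. Also $\mathbb Eh^*=\mathbb E\varphi^*=0$. Thus $h^*$ lies in the closure of $\mathcal H$. For $h\in\mathcal H$, (9) gives
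$$\sqrt n\bigl[\Psi\{f(1+h/\sqrt n)\}-\Psi(f)\bigr]\to\mathbb E[\varphi h]=\mathbb E[\varphi^*h]=\langle h^*,h\rangle_*.\tag{10}$$

We apply the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). It concerns locally asymptotically normal experiments indexed by a linear space, and a parameter whose derivative is represented by an element $h^*$ of the closure of that space. It states that every regular estimator's limit law has $N(0,\|h^*\|_*^2)$ as a convolution factor. Lemma 3 and (10) verify these conditions, and $\|h^*\|_*^2=\mathcal V(\varphi^*)=\sigma^2(\bar m)$. This proves (i).

**The pilot.** Each window has width of order $n^{-1/3}$ and contains order $w$ periods from the pilot fold. The smoothing bias is $O(n^{-1/3})$. The true counts contribute variance $O\{1/(mw)\}=O(n^{-2/3})$. By Lemma 1, the $\xi$ terms contribute mean square $O(1/w)=O(n^{-2/3})$, and the $\eta$ terms contribute $O(L^{-2})$.

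There are $O(n^{1/3})$ windows. Hence $\mathbb E\|\hat f-f\|_2^2=O(n^{-2/3})$ and $\mathbb E\|\hat f-f\|_\infty^2=O(n^{-1/3})$. The event
$$\mathcal E_n=\{\|\hat f-f\|_2^2\le n^{-3/5},\ \|\hat f-f\|_\infty\le n^{-1/7}\}$$
therefore has probability tending to one.

Uniformly on $\mathcal E_n$, Lemma 2(ii) and (9) show that the coefficients of the quadratic problem (5) converge. It follows that $\hat\kappa\to\kappa^*$, $\hat\sigma_j^2\to\sigma^2(\bar m)$, and $\|\hat h-h^*\|_\infty\to0$. The function $h^*$ is bounded and uniformly continuous on each side of $t$.

**The correction.** We claim that
$$\mathcal R_j:=\hat\psi_j-\psi-\frac3n\sum_{\beta\text{ in fold }j}W_{p_\beta}(h_\beta^*;D_\beta)=o_p(n^{-1/2}).\tag{11}$$
First let the number of participants be $\mathrm{Poisson}(n)$, keeping the same $n$ in all formulas. The bins are then independent, with mean counts $\mu_\beta=n\Pr(V\in\beta)=O(1)$. Condition on a pilot in $\mathcal E_n$.

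For a bounded function $\phi$ that is Lipschitz on each side of $t$,
$$3\int_{\text{fold }j}\phi f=\int\phi f+O(1/L).\tag{12}$$
Replacing $\phi$ on each bin by its value at $v_\beta$ adds another $O(1/L)$. Because $p_vh_v^*=p_v\varphi_v^*$, the normalized sum in (11) has mean $\int\varphi^*f+O(1/L)=O(1/L)$.

Apply Lemma 2(iii) to each bin in $\hat\psi_j$. The pilot is constant on bins, so Jensen's inequality bounds the total normalized remainder by $C\|\hat f-f\|_2^2$. By (12), the conditional mean of $\hat\psi_j$ is
$$\Psi(\hat f)+\int\hat\varphi^*f+O(n^{-3/5}+L^{-1}).$$
Randomization gives $\int\hat\varphi^*f=\int\varphi_{\hat f}f$. By (9), the conditional mean of $\mathcal R_j$ is $O(n^{-3/5}+L^{-1})=o(n^{-1/2})$.

By Lemma 2(i) and $\mathbb EN_\beta^4\le C\mu_\beta$, its conditional variance is at most
$$\frac C{n^2}\sum_\beta\mu_\beta\bigl(\|\hat h_{v_\beta}-h_\beta^*\|_\infty+|\hat p_{v_\beta}-p_\beta|\bigr)^2.$$
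The differences tend to zero uniformly, except in at most four bins containing $t$, where they are bounded. Since $\sum_\beta\mu_\beta=n$, the variance is $o(1/n)$. Thus, in the Poisson model, $\Pr(\mathcal E_n,\sqrt n|\mathcal R_j|>\epsilon)\to0$ for each $\epsilon>0$.

This event involves only two folds. Let $N'$ be their total count, and let $s\to1/3$ be the probability of the third fold. The fixed-$n$ law of the two folds has density
$$\frac{\Pr\{\mathrm{Poisson}(ns)=n-N'\}}{\Pr\{\mathrm{Poisson}(n)=n\}}$$
relative to their Poisson law. Stirling's formula bounds this ratio by a constant. The same event therefore has vanishing probability for fixed $n$, which proves (11).

Averaging over folds gives $\sqrt n(\hat\psi_{\rm eff}-\psi)=\mathbb W_n(h^*)+o_p(1)$. Lemma 3 gives the normal limit. Under a path $h\in\mathcal H$, Le Cam's third lemma shifts this limit by $\langle h^*,h\rangle_*$, which matches (10). This proves regularity and completes (ii).

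**Comparison with IPD.** Taking $\kappa=0$ in (5) and using (4) gives the upper bound in (iii). By (4) and $\mathbb E[\varphi\mid A,X]=0$,
$$\sigma^2(\bar m)\ge\mathbb E(\varphi^*)^2=\mathbb E\varphi^2+e_0e_1\mathbb E\kappa^*(X)^2.$$
If $\bar m=0$, then $\mathcal I_v$ is the identity. If $\varphi_v$ is additive, its sum over a bin is determined by the margins, so $\mathcal I_v\varphi_v=\varphi_v$. Either case gives $\sigma^2(\bar m)=\mathbb E\varphi^2$.

Conversely, suppose this equality holds and $\bar m>0$. Then $\kappa^*=0$ and $\mathcal I_v\varphi_v=\varphi_v$ almost everywhere. Jensen's inequality in (4) must then be an equality for $N=2$. So $\varphi_v(x)+\varphi_v(x')$ is unchanged when $x$ and $x'$ exchange a coordinate. The effect of changing one coordinate thus does not depend on the others, and $\varphi_v$ is additive. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 1.* Summing $f$ over all but two covariates preserves C1, with a larger constant. Apply Proposition 1 to each pair of covariates, at the last period, and sum over $z$. This estimates every two-way covariate probability with error $O_p(n^{-1/2}+L^{-1/2})$. The entries of $B$ are ratios of one- or two-way probabilities to positive subgroup probabilities, so $\hat B$ has the same rate. The vector of subgroup effects equals $B\theta$. By full column rank, least-squares regression of the reported effects on $\hat B$ estimates $\theta$ at this rate. Finally, $\psi=\sum_xq(x)d(x)^\top\theta$. ∎

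*Proof of Corollary 2.* The proof of Lemma 1 uses only the density on the block concerned. Proposition 1 therefore holds for the event blocks up to $t$. Since $1/\hat G_a$ is monotone and $O_p(1)$ on $[0,t]$, summation by parts shows that replacing $\hat N$ by $N$ changes $\hat\nu_a(x)$ by $O_p(r_{n,L})$. The true counts are nonnegative and sum to at most $n$, so replacing $\hat G_a$ by $G_a$ then has the same cost. What remains is an average of bounded independent variables. By monotonicity of $G_a$ and boundedness of $f$, its mean is
$$\int_0^t\frac{f(u,a,1,x)}{e_aG_a(u)}\,du+O(1/L)=\nu_a(x)+O(1/L).$$
The ratio $\nu_1(x)/\nu_0(x)$ is the conditional risk ratio, which gives the last claim. ∎

*Proof of Corollary 3.* The errors add a centered variable $E_k$ to each factor $H_\gamma(k,x_k)$, with $\mathbb E|E_k|^2\le Cm$. The product in (1) gains the terms
$$\prod_{k\in F}E_k\prod_{k\notin F}H_\gamma(k,x_k),\qquad \emptyset\ne F\subseteq\{1,\ldots,K\}.$$
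Each is centered given the trial data. For $m\ge1$, (6) gives $\mathbb E|H_\gamma(k,l)|^{2K}\le Cm^K$. By independence and Hölder's inequality, each new term has second moment at most $Cm^K$. Their real parts can be absorbed into $\xi_\gamma$, preserving conditional independence across blocks. Lemma 1 thus still holds, and it is the only property of $\hat N$ used in the proofs of Proposition 1 and the upper bound. ∎
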